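\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\PF}{\mathcal P}
\newcommand{\HH}{\mathbb H}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\head}[1]{\vspace{0.4cm}\noindent{\bf #1}\ }

\begin{document}

\title{Distributions Whose Order Statistics Are Sums of Independent Exponential Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every order statistic of an exponential or logistic sample is distributed as a constant plus a finite or infinite linear combination of independent centered exponential variables. We find all non-degenerate parent distributions with this property. Up to affine maps, they are the logistic law and the laws of $(m-1)\log U-m\log(1-U)$, where $U$ is uniform and $m$ is a positive \emph{integer}. The list is the same if a normal summand is allowed, so that the order statistics merely have P\'olya frequency densities, and if the property is required (for all ranks) only for infinitely many sample sizes. No regularity is assumed.
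\end{abstract}

\section{Discussion of Main Results}

Let $X_{1,n}\le\dots\le X_{n,n}$ be an ordered sample of independent copies of a random variable $X$ with distribution function (c.d.f.) $F$. Throughout, $E_j,E'_j,E''_j$ are standard exponential variables, independent of each other and of the sample, $U$ is uniform on $(0,1)$, and $\psi=\Gamma'/\Gamma$. For the logistic c.d.f. $F_L(x)=1/(1+e^{-x})$, Ahsanullah, Yanev and Onica \cite[Lemma 1]{AYO} showed that
\begin{equation}\label{ayo}
X\eqd X_{k,n}+\sum_{j=1}^{n-k}\frac{E'_j}{j}-\sum_{j=1}^{k-1}\frac{E''_j}{j}.
\end{equation}
Taking $n=2k-1\to\infty$ gives the familiar series $X\eqd\sum_{j\ge1}(E'_j-E''_j)/j$. The shifts in (\ref{ayo}) are its first terms, and the order statistic is the remainder:
\begin{equation}\label{logser}
X_{k,n}\eqd\psi(k)-\psi(n-k+1)+\sum_{j>n-k}\frac{E'_j-1}{j}-\sum_{j\ge k}\frac{E''_j-1}{j}.
\end{equation}
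Thus logistic order statistics consist of exponential shifts and nothing else. By the Sukhatme--R\'enyi representation \cite{Re}, so do exponential order statistics. We ask which other parent distributions have this property.

The known characterizations by exponential shifts start from an equation with a prescribed number of terms, whose coefficients are also prescribed, up to one or two parameters. See George and Mudholkar \cite{GM}, Lin and Hu \cite{LH}, \cite{AYO}, and Hu and Lin \cite{HL}. Closest to our answer is Theorem 1 of Ahsanullah, Nevzorov and Yanev \cite{ANY}. It states that a continuous $F$ satisfies $X_{k,n}+aE'_1\eqd X_{k+1,n}-bE''_1$ for some $a,b\ge0$, not both zero, exactly when
\begin{equation}\label{skew}
X\eqd c+p\log U-q\log(1-U),\qquad p,q\ge0,\quad p+q>0.
\end{equation}
These are the quantile-based skew logistic laws \cite{SK}. In our problem no relation between different order statistics is assumed. Each may have its own infinite sequence of unknown coefficients.

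Write $Y\in\PF$ if
\begin{equation}\label{pf}
Y\eqd c+\tau Z+\sum_{j\ge1}a_j(E_j-1),\qquad c,\tau,a_j\in\mathbb R,\quad\sum a_j^2<\infty,
\end{equation}
where $Z$ is an independent standard normal variable. By Schoenberg's theorem \cite{Sc}, the non-degenerate members of $\PF$ are exactly the variables with P\'olya frequency densities. This class is easily destroyed by pointwise operations. For example, Belton, Guillot, Khare and Putinar \cite{BGKP} proved that no non-linear polynomial in the density of a generic positive combination of three or more (finitely many) exponential variables is a P\'olya frequency function. One might therefore expect the two classical examples to be the only ones. In fact an infinite sequence lies between them.

\head{Theorem 1} {\it Let $m$ be a positive integer, and let $X$ be distributed as
\[
Y_m=(m-1)\log U-m\log(1-U).
\]
Then for all $1\le k\le n$,
\begin{equation}\label{newser}
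X_{k,n}\eqd c_{k,n}+m\sum_{\substack{j>n-k\\ j\ne m(n+1),\,m(n+2),\dots}}\frac{E'_j-1}{j}\;-\;(m-1)\sum_{j\ge k}\frac{E''_j-1}{j},
\end{equation}
where $c_{k,n}=(m-1)\psi(k)-m\psi(n-k+1)+\psi(n+1)$.}

\head{Remark} The variable $Y_1$ is exponential, and (\ref{newser}) is then the Sukhatme--R\'enyi formula. The variable $Y_2$ has survival function $2/(1+\sqrt{1+4e^x})$, which is the generating function of the Catalan numbers evaluated at $-e^x$. As $m\to\infty$, $Y_m/m$ tends to a logistic variable, and (\ref{newser}) divided by $m$ becomes (\ref{logser}).

\vspace{0.3cm}
Our main result says that there are no further examples.

\head{Theorem 2} {\it For a non-degenerate random variable $X$ the following are equivalent.

(i) Every $X_{k,n}$, $1\le k\le n<\infty$, has the form (\ref{pf}) with $\tau=0$.

(ii) For infinitely many $n$, all of $X_{1,n},\dots,X_{n,n}$ belong to $\PF$.

(iii) $X\eqd a+bY$ with real $a$ and $b\ne0$, where $Y$ is standard logistic or one of $Y_1,Y_2,\dots$.}

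\vspace{0.3cm}
This gives characterizations in which no coefficient is specified. Part (b) below may be compared with the median equations of \cite{GM} and \cite{AYO}, where the shifts are given Laplace variables.

\head{Corollary} {\it Let $X$ be non-degenerate and satisfy (ii). Up to location and positive scale:

(a) $X$ is logistic if and only if it is symmetric about some point;

(b) $X$ is logistic if and only if $X\eqd X_{2,3}+S$ for some $S$ independent of $X_{2,3}$;

(c) $X$ is exponential if and only if it is bounded below.}

\vspace{0.3cm}
Section 2 contains auxiliary facts and the proof of Theorem 1. In Section 3 the extreme order statistics are used to place the numbers $1/a_j$ on two lattices. In Section 4 we show that, for central order statistics, the occupied lattice points form a periodic pattern wherever a certain limit function continues analytically. Section 5 derives (\ref{skew}) from this periodicity and completes the proofs.

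\section{Preliminaries}

Let $\HH$ be the open upper half-plane. We use the following standard facts about a non-degenerate $Y\in\PF$ (see \cite{Sc}). Its density is log-concave, and hence so are its c.d.f. and survival function. The function
\[
M(s)=e^{cs+\tau^2s^2/2}\prod_j\frac{e^{-a_js}}{1-a_js}
\]
is meromorphic and has no zeros. Its poles are the points $1/a_j$ with $a_j\ne0$. For real $s$, the expectation $\mathbb Ee^{sY}$ is finite exactly when the closed segment from $0$ to $s$ contains no pole, and it then equals $M(s)$. We call $M$ the m.g.f. of $Y$, and write $M_{k,n}$ for that of $X_{k,n}$. The logarithmic derivative
\begin{equation}\label{pick}
\frac{M'(s)}{M(s)}=c+\tau^2s+\sum_j\frac{a_j^2s}{1-a_js}
\end{equation}
maps $\HH$ into $\HH$. If $d(s)$ is the distance from $s$ to the poles, then
\begin{equation}\label{bound}
\left|\frac{M'(s)}{M(s)}-c\right|\le|s|\left(1+\frac{|s|}{d(s)}\right)\Var Y.
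\end{equation}

\head{Lemma 1} {\it If a sequence in $\PF$ converges in distribution, then the reciprocals of its m.g.f.'s converge locally uniformly in $\mathbb C$.}

{\bf Proof.} Since $|M(it)|^{-2}\ge1+t^2\Var Y$ for real $t$, the variances are bounded. By tightness, so are the means. The inequality $|(1-z)e^z|\le e^{|z|^2/2}$ gives $|1/M(s)|\le\exp(|cs|+|s|^2\Var Y/2)$. The reciprocals converge on a segment of the imaginary axis, so Vitali's theorem applies.

\head{Lemma 2} {\it Let the functions $R_N$ be holomorphic in a domain $\Omega$, and suppose that
\[
\limsup_{N\to\infty}N^{-1}\log\max_K|R_N|\le0
\]
for every compact $K\subset\Omega$. If the inequality is strict for one non-degenerate line segment, then it is strict for every compact $K\subset\Omega$.}

{\bf Proof.} Take a relatively compact subdomain containing $K$ and the segment, remove the segment, and apply the two-constants theorem \cite[Section 4.3]{Ra}. The harmonic measure of the segment has a positive lower bound on the rest of $K$.

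\vspace{0.3cm}
The next lemma is a finite form of the argument behind Szeg\H{o}'s theorem on power series with finitely many distinct coefficients \cite{Sz}.

\head{Lemma 3} {\it Let $0<\xi_1<\xi_2<2\pi$. There are $\varepsilon_0>0$, $d\ge1$ and $\gamma_1,\dots,\gamma_d\in\mathbb C$ with the following property. If $(b_l)_{l\in\mathbb Z}$ is finitely supported, $|b_l|\le1$, and $|\sum_lb_le^{-il\xi}|\le\varepsilon_0$ on $[\xi_1,\xi_2]$, then
\[
|b_0+\gamma_1b_1+\dots+\gamma_db_d|\le1/3.
\]}

{\bf Proof.} Take a smooth $2\pi$-periodic function $0\le\chi\le1$ that equals $1$ on $[0,2\pi]\setminus(\xi_1,\xi_2)$ and vanishes on some interval. The points $e^{i\xi}$ with $\xi\in\operatorname{supp}\chi$ lie in the interior of a closed annular sector with connected complement. By Runge's theorem, $1/z$ is a uniform limit of polynomials on this sector. Hence there are polynomials $P(z)=1+\gamma_1z+\dots+\gamma_dz^d$ that are arbitrarily small on it. By Cauchy's estimates $\chi(\xi)P(e^{i\xi})$ is then arbitrarily small in $C^2$. Fix $P$ so that the absolute values of the Fourier coefficients of this product sum to at most $1/6$. Now
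\[
b_0+\sum_{l=1}^d\gamma_lb_l=\frac1{2\pi}\int_0^{2\pi}\bigl[\chi(\xi)+(1-\chi(\xi))\bigr]P(e^{i\xi})\sum_lb_le^{-il\xi}\,d\xi
\]
has modulus at most $1/6+\varepsilon_0\max_{|z|=1}|P(z)|$. It remains to take $\varepsilon_0$ small.

\head{Proof of Theorem 1.} Put $N=n+1$. Uniform order statistics have beta laws, so for (\ref{skew}) with $c=0$,
\begin{equation}\label{gamma}
M_{k,n}(s)=\frac{\Gamma(k+ps)}{\Gamma(k)}\,\frac{\Gamma(N-k-qs)}{\Gamma(N-k)}\,\frac{\Gamma(N)}{\Gamma(N-(q-p)s)}.
\end{equation}
Take $p=m-1$ and $q=m$, and use three times the Weierstrass product
\[
\frac{\Gamma(b-z)}{\Gamma(b)}=e^{-\psi(b)z}\prod_{j\ge b}\frac{e^{-z/j}}{1-z/j},\qquad b=1,2,\dots.
\]
The factor with index $l\ge N$ in the third ratio of (\ref{gamma}) cancels the factor with index $j=ml$ in the second. What remains is the m.g.f. of the right-hand side of (\ref{newser}).

\section{Extreme Order Statistics}

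In this section and the next, $X$ is non-degenerate and satisfies (ii) of Theorem 2, and $n$ runs through the sample sizes given there.

\head{Lemma 4} {\it There are $\lambda_-,\lambda_+>0$ such that all poles of all $M_{k,n}$ are simple and belong to $\{-j\lambda_-:j\ge1\}\cup\{j\lambda_+:j\ge1\}$.}

{\bf Proof.} Replacing $X$ by $-X$, we see that it suffices to treat the negative poles. Say that a function $G$ \emph{has an expansion} if there are polynomials $P_\rho$, $\rho>0$, only finitely many of them non-zero in any bounded range of $\rho$, such that for every $R>0$
\begin{equation}\label{exp}
G(x)=\sum_{\rho\le R}P_\rho(x)e^{\rho x}+o(e^{Rx}),\qquad x\to-\infty.
\end{equation}
The $P_\rho$ are unique. Expansions can be added, multiplied, and substituted into convergent power series without constant term.

The c.d.f. of any $Y\in\PF$ has an expansion. Indeed, write $Y=Y'+Y''$, where $Y'$ is the finite sum of those $a_jE_j$ with $a_j\le-1/R$. Then $\mathbb Ee^{-R'Y''}<\infty$ for some $R'>R$. For $x<0$, the probability $\mathbb P(Y'\le x)$ is an exponential polynomial $H(x)$ with exponents in $(0,R]$. Hence $|\mathbb P(Y'\le x)-H(x)|\le Ce^{R'x}$ for all real $x$. Therefore $\mathbb P(Y\le x)=\mathbb EH(x-Y'')+O(e^{R'x})$, which has the form (\ref{exp}).

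If $G$ is this c.d.f., then $M(s)=-s\int e^{sx}G(x)\,dx$ for small $s<0$. Inserting (\ref{exp}) on $x<0$, we find that $M$ has a pole at $-\rho$ exactly when $P_\rho\ne0$, and that its order is $1+\deg P_\rho$.

Let $F_{k,n}$ be the c.d.f. of $X_{k,n}$. Since $F=1-(1-F_{1,n})^{1/n}$, the function $F$ has an expansion. Each $F_{k,n}$ is a polynomial in $F$ without constant term. It is therefore enough to show that the expansion of $F$ contains only constant multiples of $e^{j\lambda x}$, $j\ge1$, for some $\lambda>0$.

If the expansion is empty, there is nothing to prove. Otherwise let $\lambda$ be its least exponent, and choose $y_n\to-\infty$ with $F(y_n)=1/n$. Then $nF(y_n+x)\to e^{\lambda x}$, so $X_{1,n}-y_n$ converges in distribution to $\lambda^{-1}\log E_1$. By Lemma 1,
\begin{equation}\label{gumbel}
\frac{e^{sy_n}}{M_{1,n}(s)}\longrightarrow\frac1{\Gamma(1+s/\lambda)}\qquad\mbox{locally uniformly in }\mathbb C.
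\end{equation}
Suppose that $x^re^{\rho x}$ occurs in the expansion of $F$. Its coefficient in
\[
F_{1,n}=\sum_{j\ge1}(-1)^{j-1}\binom njF^j
\]
is a polynomial in $n$, because only $j\le\rho/\lambda$ contribute. This polynomial is non-zero at $n=1$, and hence at all large $n$. Thus the left-hand side of (\ref{gumbel}) vanishes at $-\rho$ to order at least $r+1$ for all large $n$, and so does the limit. It follows that $r=0$ and that $\rho/\lambda$ is a positive integer.

\section{Central Order Statistics}

Let $(l_F,r_F)$ be the interval on which $0<F<1$. Since $X_{1,n}$ and $X_{n,n}$ have log-concave densities, $F$ has a density $f$ that is positive and continuous on this interval, and $F$ and $1-F$ are log-concave. For $0<\alpha<1$ put
\[
T=\log\frac F{1-F},\qquad w=T'=\frac f{F(1-F)},\qquad V_\alpha=-\log(1-F)-\alpha T.
\]
The function $w$ is the one used in \cite{AYO}. We have
\begin{equation}\label{V}
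V_\alpha'=(1-\alpha)\frac f{1-F}-\alpha\frac fF=w\,(F-\alpha).
\end{equation}
Both $f/(1-F)$ and $-f/F$ are non-decreasing. They cannot both be constant on an interval, since their ratio is strictly monotone. Hence $V_\alpha'$ is an increasing homeomorphism of $(l_F,r_F)$ onto an open interval $J_\alpha\ni0$. On $J_\alpha$ define
\[
x_\alpha=(V_\alpha')^{-1},\qquad t_\alpha=T\circ x_\alpha,\qquad\Lambda_\alpha(\sigma)=\max_x\{\sigma x-V_\alpha(x)\},
\]
so that $\Lambda_\alpha'=x_\alpha$. Let $D_\alpha=(\mathbb C\setminus\mathbb R)\cup J_\alpha$.

For fixed $\alpha$ and large $n$ set $N=n+1$, $k=\lceil\alpha N\rceil$ and $\theta=k-\alpha N\in[0,1)$. With $\mathrm B$ denoting the beta function, define the meromorphic functions
\[
I_N(\sigma)=\mathrm B(k,N-k)M_{k,n}(N\sigma),\qquad h_N=\frac{I_N'}{NI_N}.
\]
For real $\sigma$, whenever the integral converges,
\begin{equation}\label{int}
I_N(\sigma)=\int_{l_F}^{r_F}e^{N(\sigma x-V_\alpha(x))}e^{\theta T(x)}T'(x)\,dx.
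\end{equation}
Fix $N_0$ with $\alpha N_0\ge1$ and $(1-\alpha)N_0\ge2$. Then $e^{-N_0V_\alpha+\theta T}T'\le f$. So the contribution of a set $A$ to (\ref{int}) is at most
\begin{equation}\label{tail}
\exp\Bigl((N-N_0)\sup_{x\in A}\{\sigma_Nx-V_\alpha(x)\}\Bigr),\qquad\sigma_N=\frac{N\sigma}{N-N_0}.
\end{equation}

\head{Lemma 5} {\it The functions $\Lambda_\alpha,x_\alpha,t_\alpha$ extend holomorphically to $D_\alpha$, with $x_\alpha(\HH)\subset\HH$ and $x_\alpha'>0$ on $J_\alpha$. Locally uniformly in $D_\alpha$ we have $N^{-1}\log I_N\to\Lambda_\alpha$ and $h_N\to x_\alpha$. If $d_N(\sigma)$ is the distance from $\sigma$ to the poles of $I_N$, then
\begin{equation}\label{hbound}
|h_N(\sigma)|\le C\bigl(1+|\sigma|+|\sigma|^2/d_N(\sigma)\bigr),
\end{equation}
where $C$ does not depend on $N$ or $\sigma$.}

{\bf Proof.} By (\ref{tail}), each compact subinterval of $J_\alpha$ is free of poles for large $N$. Moreover $N^{-1}\log I_N\to\Lambda_\alpha$ on $J_\alpha$. The upper bound follows from (\ref{tail}), and the lower bound by integrating near $x_\alpha(\sigma)$. By convexity, $h_N\to x_\alpha$ on $J_\alpha$.

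Take $\sigma_1>0$ with $\pm\sigma_1\in J_\alpha$. For large $N$ the coefficients of $X_{k,n}$ satisfy $|a_jN\sigma_1|<1$, so (\ref{pick}) gives
\[
h_N(\sigma_1)-h_N(0)\ge\tfrac12\sigma_1N\Var X_{k,n}.
\]
Thus $N\Var X_{k,n}$ is bounded, and (\ref{bound}) yields (\ref{hbound}). Vitali's theorem now gives the extensions of $x_\alpha$ and $\Lambda_\alpha$, and the two limits. The function $x_\alpha$ is non-constant and $\im x_\alpha\ge0$ on $\HH$. Hence it maps $\HH$ into $\HH$ and has a positive derivative on $J_\alpha$. In particular each $V_\alpha$ is real-analytic with $V_\alpha''>0$. Subtracting two of them shows that $T$ is real-analytic.

It remains to extend $t_\alpha$. By the implicit function theorem there are $\varepsilon>0$ and a disc $\Delta_0$ about $0$ such that $(\beta,\sigma)\mapsto\Lambda_\beta(\sigma)$ extends to a bounded holomorphic function on $\{\beta\in\mathbb C:|\beta-\alpha|<2\varepsilon\}\times\Delta_0$. Its $\beta$-derivative at $\beta=\alpha$ is $t_\alpha$. For real $\beta$ with $|\beta-\alpha|\le\varepsilon$, the functions $x_\beta$ map $\HH$ into $\HH$ and are uniformly bounded at a point of $\Delta_0\cap\HH$. So they, and the $\Lambda_\beta$, are locally uniformly bounded on $\HH\cup\Delta_0$. By Vitali's theorem they are continuous in $\beta$. Consider the Fourier series
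\[
\Lambda_{\alpha+\varepsilon\cos\varphi}(\sigma)\sim\sum_{j\ge0}c_j(\sigma)\cos j\varphi.
\]
The $c_j$ are holomorphic and locally uniformly bounded on $\HH\cup\Delta_0$. On $\Delta_0$ they decay exponentially in $j$, by analyticity in $\varphi$. By Lemma 2 they decay exponentially on every compact subset of $\HH\cup\Delta_0$. Differentiating at $\varphi=\pi/2$, we see that $\varepsilon^{-1}\sum_jjc_j\sin(j\pi/2)$ continues $t_\alpha$ to $\HH$. Since $t_\alpha$ is real-analytic on $J_\alpha$, reflection completes the proof.

\vspace{0.3cm}
The lattice structure enters through the next lemma.

\head{Lemma 6} {\it Let $\Delta$ be a disc with real center. Suppose that the restrictions of $x_\alpha$ and $t_\alpha$ to $\Delta\cap\HH$ continue holomorphically to $\Delta$. Then the continuation of $x_\alpha'$ is real on $\Delta\cap\mathbb R$.}

{\bf Proof.} By analyticity it suffices to prove this on some subinterval. So we may assume that $\Delta$, with center $\sigma_0$, is disjoint from a small disc $\Delta_0\subset D_\alpha$ about $0$, and that $x_\alpha'$ and $t_\alpha'$ have no zeros in $\Delta$. In this proof $\Lambda_\alpha,x_\alpha,t_\alpha$ denote the continuations to $\Omega=\HH\cup\Delta_0\cup\Delta$. By Lemma 4, after multiplying $X$ by a positive constant, we may also assume that the poles of $I_N$ with the sign of $\sigma_0$ are simple and lie in $N^{-1}\mathbb Z$. Put $\nu_j=1$ if $j/N$ is a pole of $I_N$, and $\nu_j=0$ otherwise.

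\emph{Step 1: a holomorphic approximation.} Join $0$ to $\sigma_0$ by a circular arc in $\HH$ that avoids the countably many zeros of $x_\alpha'$. Let $W$ be its $r$-neighborhood. Take $r$ so small that $W$ is simply connected and $\overline W$ lies in $\Omega$ and contains no zero of $x_\alpha'$. Choose the branch of $\sqrt{x_\alpha'}$ on $W$ that is positive at $0$. For $\sigma\in W$ and $\zeta$ near $\sigma$, define a holomorphic coordinate $v$ by
\[
\frac{v^2}2=\int_\sigma^\zeta(z-\sigma)x_\alpha'(z)\,dz,\qquad\frac{\partial v}{\partial\zeta}\Big|_{\zeta=\sigma}=\sqrt{x_\alpha'(\sigma)}.
\]
For small $\varepsilon>0$ the inverse $\zeta=\zeta(v,\sigma)$ is holomorphic on $\{|v|<2\varepsilon\}\times W$, with values in a compact subset of $\Omega$. Set
\[
K_N(\sigma)=\sqrt N\int_{-\varepsilon}^{\varepsilon}e^{-Nv^2/2}e^{\theta t_\alpha(\zeta)}t_\alpha'(\zeta)\frac{\partial\zeta}{\partial v}\,dv,\qquad
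R_N=\sqrt Ne^{-N\Lambda_\alpha}I_N-K_N.
\]
The function $K_N$ is holomorphic on $W$, and uniformly there
\begin{equation}\label{K}
K_N=\sqrt{2\pi}\,e^{\theta t_\alpha}t_\alpha'/\sqrt{x_\alpha'}+o(1).
\end{equation}
For real $\sigma$ and $\zeta$ near $0$ we have $\sigma x_\alpha(\zeta)-V_\alpha(x_\alpha(\zeta))=\Lambda_\alpha(\sigma)-v^2/2$. So, for real $\sigma$ near $0$, the quantity $N^{-1/2}e^{N\Lambda_\alpha}K_N$ is exactly the contribution to (\ref{int}) of the interval on which $\sigma x-V_\alpha(x)\ge\Lambda_\alpha(\sigma)-\varepsilon^2/2$. By (\ref{tail}) and concavity, $R_N=O(\sqrt Ne^{-N\varepsilon^2/2})$ uniformly on a real segment about $0$. By Lemma 5, we can apply Lemma 2 in the domain $(W\cap\HH)\cup\{|\sigma|<r\}$. Hence $R_N$ is exponentially small on every compact subset of $W\cap\HH$.

\emph{Step 2: the rate near the real axis.} Write $\sigma=\sigma_0+y_1+iy_2$. Choose $\eta>0$ so that the square $|y_1|,|y_2|\le4\eta$ lies in $W\cap\Delta$. On its top side $N^{-1}\log|R_N|\le-c_0<0$ for large $N$. Given $0<\delta<\eta$, the maximum principle in the rectangle $|y_1|\le4\eta$, $\delta/4\le y_2\le4\eta$ gives
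\[
\frac1N\log|R_N(\sigma)|\le o(1)-\frac{c_0}{\sinh(\pi/2)}\cos\frac{\pi y_1}{8\eta}\,\sinh\frac{\pi(y_2-\delta/4)}{8\eta}.
\]
Thus there is $\kappa\in(0,1)$, \emph{independent of $\delta$}, such that $R_N=O(e^{-\kappa\delta N})$ for $|y_1|\le3\eta$ and $\delta/2\le y_2\le4\eta$. By (\ref{K}), for large $N$ the functions $K_N$ are bounded away from $0$ and $\infty$ near the square. So $\tilde h_N=x_\alpha+K_N'/(NK_N)$ is holomorphic and uniformly bounded on the whole square. Since $h_N-\tilde h_N=N^{-1}(\log(1+R_N/K_N))'$, Cauchy's estimate yields
\begin{equation}\label{close}
h_N-\tilde h_N=O(e^{-\kappa\delta N})\qquad\mbox{for }|y_1|\le2\eta,\ y_2=\delta.
\end{equation}

\emph{Step 3: a gap in the spectrum of $(\nu_j)$.} Let $j$ be an integer with $|j/N-\sigma_0|\le\eta$, let $\xi\in[\kappa/4,\kappa/2]$, and put $L=\lfloor\eta N\rfloor-1$. Integrate
\[
N\bigl(h_N(\sigma)-\tilde h_N(\sigma)\bigr)\exp\{-N(\sigma-j/N)^2-i\xi(N\sigma-j)\}
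\]
around the rectangle $|\re\sigma-j/N|\le(L+\frac12)/N$, $|\im\sigma|\le\delta$. Each pole of $Nh_N$ inside has residue $-1$. The integral is therefore $-2\pi i$ times
\begin{equation}\label{sum}
\sum_{|l|\le L}\nu_{j+l}\,e^{-l^2/N}e^{-il\xi}.
\end{equation}
On the contour $h_N=O(N)$, by (\ref{hbound}). Using (\ref{close}) on the top side, we find that the top, bottom and vertical sides contribute $O(N^2e^{Nb})$ with, respectively,
\[
b=\delta^2-\frac{\kappa\delta}2,\qquad b=\delta^2-\frac{\kappa\delta}4,\qquad b=\delta^2+\frac{\kappa\delta}2-\eta^2.
\]
Fix $\delta$ so small that all three are negative. Then (\ref{sum}) tends to $0$, uniformly in $j$ and $\xi$.

\emph{Step 4: periodicity.} Apply Lemma 3 to (\ref{sum}). For large $N$ and every $j$ with $|j/N-\sigma_0|\le\eta$,
\[
|\nu_j+\gamma_1\nu_{j+1}+\dots+\gamma_d\nu_{j+d}|<1/2,
\]
where $d$ and the $\gamma_l$ do not depend on $N$ or $j$. As $\nu_j\in\{0,1\}$, it is determined by the next $d$ terms. There are only $2^d$ possible blocks of length $d$. So, apart from at most $2^d$ terms at the right end, $(\nu_j)$ is periodic in this range, with period at most $2^d$.

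Let $\mu_N$ put mass $1/N$ at each pole of $I_N$. By periodicity, a subsequence of $\mu_N$ converges vaguely on $(\sigma_0-\eta,\sigma_0+\eta)$ to a constant multiple of Lebesgue measure. On the other hand, by (\ref{pick}), $\mu_N$ is the measure in the Nevanlinna representation of $h_N$. Convergence of holomorphic self-maps of $\HH$ implies vague convergence of their measures \cite[Chapter II]{Do}. By Stieltjes inversion, the measure of $x_\alpha$ has density $\pi^{-1}\im x_\alpha$ on this interval. Hence $\im x_\alpha$ is constant there, which proves the lemma.

\section{Proof of Theorem 2}

The implication (iii)$\Rightarrow$(i) follows from (\ref{logser}) and Theorem 1, since (i) is invariant under affine maps. The implication (i)$\Rightarrow$(ii) is trivial. Assume (ii).

For $\alpha,\beta\in(0,1)$ define the following meromorphic functions on $D_\beta$:
\[
\omega_\beta=t_\beta'/x_\beta',\qquad g_{\alpha\beta}(z)=z+(\beta-\alpha)\omega_\beta(z).
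\]
On $J_\beta$ we have $\omega_\beta=w\circ x_\beta$, and so $g_{\alpha\beta}=V_\alpha'\circ x_\beta$ by (\ref{V}). Hence $g_{\alpha\beta}$ maps $J_\beta$ onto $J_\alpha$ with positive derivative, and on $J_\beta$
\begin{equation}\label{comp}
x_\alpha\circ g_{\alpha\beta}=x_\beta,\qquad t_\alpha\circ g_{\alpha\beta}=t_\beta,\qquad g_{\beta\alpha}\circ g_{\alpha\beta}=\mathrm{id}.
\end{equation}
We claim that \emph{$\omega_\beta$ is affine for some $\beta$}.

\emph{Case 1: every $g_{\alpha\beta}$ maps $\HH$ into $\HH$.} By (\ref{comp}) these maps are automorphisms of $\HH$, and hence M\"obius maps. Suppose that $\omega_\beta$ is not affine. Then for $\alpha\ne\beta$ the map $g_{\alpha\beta}$ is not affine, so it is bounded at infinity. This is impossible for two different values $\alpha_1,\alpha_2$, because
\[
(\beta-\alpha_2)g_{\alpha_1\beta}(z)-(\beta-\alpha_1)g_{\alpha_2\beta}(z)=(\alpha_1-\alpha_2)z.
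\]

\emph{Case 2: some $g_{\alpha_0\beta}$ does not map $\HH$ into $\HH$.} Fix this $\beta$, and write $g_\alpha=g_{\alpha\beta}$ and $\omega=\omega_\beta$. By the open mapping theorem, $\im g_{\alpha_0}<0$ on some open subset of $\HH$. Join $0$ to this set by a path in $\HH$ that starts vertically and avoids the poles and critical points of $g_{\alpha_0}$. Initially $\im g_{\alpha_0}>0$ along the path. Let $z_0\in\HH$ be the first point at which $g_{\alpha_0}$ is real again.

For $\alpha$ near $\alpha_0$, the map $g_\alpha$ has a local inverse $g_\alpha^{-1}$ on a fixed disc $\Delta$ centered at $g_{\alpha_0}(z_0)$, with values in $\HH$ near $z_0$. Fix a point $z_1$ of the path shortly before $z_0$. If $\alpha$ is close enough to $\alpha_0$, then $z_1\in g_\alpha^{-1}(\Delta\cap\HH)$, and $g_\alpha$ maps the path from $0$ to $z_1$, except its initial point, into $\HH$. The first two identities in (\ref{comp}) continue along this path. Therefore
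\[
x_\alpha=x_\beta\circ g_\alpha^{-1},\qquad t_\alpha=t_\beta\circ g_\alpha^{-1}\qquad\mbox{on }\Delta\cap\HH.
\]
The right-hand sides are holomorphic on all of $\Delta$. By Lemma 6, $x_\beta'(z)/g_\alpha'(z)$ is real whenever $(z,\alpha)$ is near $(z_0,\alpha_0)$ and $g_\alpha(z)$ is real.

Since $\im z_0>0$ and $g_{\alpha_0}(z_0)$ is real, $\im\omega(z_0)\ne0$. For every $z$ near $z_0$, the value $\alpha=\beta+\im z/\im\omega(z)$ is near $\alpha_0$ and makes $g_\alpha(z)$ real. For this $\alpha$ we have $g_\alpha'(z)=1-\omega'(z)\im z/\im\omega(z)$. Hence
\begin{equation}\label{H}
\im\Bigl[\,\overline{x_\beta'(z)}\,\bigl(\im\omega(z)-\omega'(z)\im z\bigr)\Bigr]=0
\end{equation}
in a neighborhood of $z_0$. The left-hand side is real-analytic on $D_\beta$ minus the poles of $\omega$. This set is connected, so (\ref{H}) holds throughout it. Put $z=\sigma+iy$ with $\sigma\in J_\beta$ and let $y\to0$. Then
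\[
\im\omega(z)-y\,\omega'(z)=-iy^2\omega''(\sigma)+O(y^3),
\]
and (\ref{H}) gives $x_\beta'(\sigma)\omega''(\sigma)=0$. Since $x_\beta'(\sigma)>0$, the claim is proved.

\vspace{0.2cm}
Write $\omega_\beta(z)=A+Bz$, where $A=w(x_\beta(0))>0$. Substituting $z=V_\beta'(x)$ and using (\ref{V}), we get $w=A+Bw(F-\beta)$ on $(l_F,r_F)$. Thus $1/w$ is a positive affine function of $F$:
\[
1/w=p(1-F)+qF,\qquad p,q\ge0,\quad p+q>0.
\]
The quantile function of $F$ therefore has derivative $p/u+q/(1-u)$, and (\ref{skew}) holds.

If $p=q$, then $X$ is logistic. Otherwise an affine map reduces us to $c=0$ and $q-p=1$. Take any $X_{k,n}\in\PF$. The last ratio in (\ref{gamma}) vanishes at $s=N$ and $s=N+1$, where the first ratio is finite. Since $M_{k,n}$ has no zeros, $\Gamma(N-k-qs)$ has poles at both points. So $qN$ and $q(N+1)$ are integers. Hence $q$ is an integer $m\ge1$, and $X\eqd Y_m$. This proves Theorem 2.

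\head{Proof of the Corollary.} The expectation $\mathbb Ee^{sY_m}$ is finite exactly for $-1/(m-1)<s<1/m$, where $1/0=\infty$. So no $Y_m$ is symmetric, which gives (a). The logistic law and the laws of $Y_m$, $m\ge2$, are unbounded on both sides, which gives (c). For (b), the logistic law has the required decomposition by (\ref{ayo}). The existence of such a decomposition is invariant under affine maps. For $X\eqd Y_m$, formula (\ref{gamma}) would force
\[
\mathbb Ee^{itS}=\frac{(1-it/2)(1-it/3)}{(1-imt)(1+i(m-1)t)}.
\]
For $m=1$ this is unbounded. For $m\ge2$ it has a negative limit as $|t|\to\infty$, whereas its averages over $[-R,R]$ must tend to $\mathbb P(S=0)\ge0$.

\section{Concluding Remarks}

The exponential and logistic laws are the two ends of one sequence, and Theorem 2 shows that this sequence accounts for all parents whose order statistics are sums of independent exponential variables. In the logistic case, passing from $X$ to $X_{k,n}$ only deletes terms of the series, which is the content of (\ref{ayo}). For $Y_m$ it also inserts terms with coefficients $1/2,\dots,1/n$. Indeed, (\ref{gamma}) gives
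\[
X+\sum_{j=2}^n\frac{E_j}j\eqd X_{k,n}+m\sum_{j=1}^{n-k}\frac{E'_j}j-(m-1)\sum_{j=1}^{k-1}\frac{E''_j}j.
\]

The proof uses infinitely many sample sizes, and we do not know whether finitely many suffice. The sizes $n\le2$ do not. For $F=F_L^2$, which is not of the form (\ref{skew}), the three functions
\begin{gather*}
M_{1,1}(s)=\Gamma(2+s)\Gamma(1-s),\qquad M_{2,2}(s)=\tfrac16\Gamma(4+s)\Gamma(1-s),\\
M_{1,2}(s)=(1+s/6)\Gamma(2+s)\Gamma(2-s)
\end{gather*}
are all m.g.f.'s of members of $\PF$. It is also open whether the sample minima and maxima alone lead to the same list.

\end{document}
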